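\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}

\title[Local law and index for Hermite type matrices]
{Threshold for the local semicircle law and anomalous fluctuation of the index
for Hermite type tridiagonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bao and Su used the tridiagonal model of the Hermite $\beta$ ensemble to prove a
local semicircle law on $t_n\gg\sqrt{\log n}$ spacings and a central limit theorem
for the index, the number of positive eigenvalues. We determine how far both
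results extend when the diagonal entries are independent copies of a nonzero
centered variable $a$ with $\PP(|a|>u)=O(u^{-2})$, and the squared off-diagonal
entries are independent with mean $k$, variance $\tau^2k$ and a third moment bound.
The local law holds at every bulk point if and only if
$t_n/\E[a^2;a^2\le n]\to\infty$; otherwise there are too many eigenvalues at the
origin. For a suitable $a$ the threshold $\sqrt{\log n}$ is therefore exact. The
index fluctuates on the scale $\sqrt{\log n}$ if and only if $\sigma^2=\E a^2$ is
finite. It is then asymptotically normal with variance
$\AGM(\sqrt2\sigma,\sqrt{\sigma^2+\tau^2})^2\log n/4\pi^2$, where $\AGM$ is the
arithmetic-geometric mean. At every other fixed bulk point the variance is
$(\sigma^2+\tau^2)\log n/4\pi^2$. We also find the crossover between the two.
\end{abstract}

\maketitle

\section{Introduction}

For $\beta>0$, the Hermite $\beta$ ensemble (H$\beta$E) is the law of $n$ real
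points with density proportional to
$\prod_{i<j}|x_i-x_j|^\beta\prod_je^{-\beta x_j^2/4}$. By Dumitriu and Edelman
\cite{DE}, it is the law of the spectrum of
\begin{equation}\label{J}
J_n=\begin{pmatrix}
a_1&b_1&&\\ b_1&a_2&\ddots&\\ &\ddots&\ddots&b_{n-1}\\ &&b_{n-1}&a_n
\end{pmatrix}
\end{equation}
when the entries are independent, $a_k\sim\mathcal N(0,2/\beta)$ and
$b_k\sim\chi_{\beta k}/\sqrt\beta$. Write $N_n(I)$ for the number of eigenvalues
of $J_n$ in an interval $I$, and let $\rho_{sc}(x)=\frac1{2\pi}\sqrt{4-x^2}$.

Bao and Su \cite{BS} proved two results about H$\beta$E by means of the phase
function of Valk\'o and Vir\'ag \cite{VV}. The first is the local semicircle law
\begin{equation}\label{local}
\frac1{t_n}N_n\Bigl(x\sqrt n,\,x\sqrt n+\frac{t_n}{\sqrt n}\Bigr)
\stackrel P\longrightarrow\rho_{sc}(x)
\end{equation}
for $-2<x<2$ and $\sqrt{\log n}\ll t_n\ll\sqrt n$. The second concerns
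\[
W_n(\La)=\frac{2\pi}{\sqrt{\log n}}
\Bigl(N_n(\La,\infty)-n\int_{\La/\sqrt n}^2\rho_{sc}(u)\,du\Bigr).
\]
It says that $W_n(0)$, the normalized index, converges in law to
$\mathcal N(0,4/\beta)$. They conjectured an analogue for $W_n(x\sqrt n)$.

For H$\beta$E itself both results have since been completed. The variance bound of
Najnudel and Vir\'ag \cite[Theorem 7]{NV} gives \eqref{local} for arbitrarily slow
$t_n\to\infty$. The conjecture follows from Bourgade, Mody and Pain
\cite[Theorem 1.8]{BMP}, who use loop equations.

The arguments of \cite{BS}, however, see little more of the entries than their first
two moments. This suggests that the results should hold for a wide class of matrices
\eqref{J}, with the origin as a typical bulk point. We show how much of this is true.
We assume that all entries are independent and satisfy the following conditions.
\begin{itemize}
\item[(A)] The $a_k$ are copies of a variable $a$ which is not a.s.\ zero, with
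$\E a=0$ and $\PP(|a|>u)=O(u^{-2})$.
\item[(B)] $b_k>0$, and $\xi_k=(b_k^2-k)/\sqrt k$ satisfies $\E\xi_k=0$,
$\E\xi_k^2=\tau^2\ge0$ and $\sup_k\E|\xi_k|^3<\infty$.
\end{itemize}
Condition (A) covers all nondegenerate centered laws of finite variance, and some of
infinite variance. Put
\[
v(s)=\E[a^2;\,a^2\le s],\qquad \sigma^2=\E a^2\in(0,\infty].
\]
For H$\beta$E we have $\sigma^2=\tau^2=2/\beta$. Recall Gauss's formula for the
arithmetic-geometric mean,
\begin{equation}\label{agm}
\frac1{\AGM(p,q)}=\frac1\pi\int_0^\pi\frac{d\om}{\sqrt{p^2\cos^2\om+q^2\sin^2\om}}.
\end{equation}

Our first result identifies the smallest scale of the local law.

\begin{theorem}\label{th1}
Assume {\rm(A)} and {\rm(B)}, and let $t_n\to\infty$, $t_n/n\to0$.

{\rm(i)} If $t_n/v(n)\to\infty$, then \eqref{local} holds for every $-2<x<2$.

{\rm(ii)} If $t_n/v(n)\to s\in[0,\infty)$ along a subsequence, then along this
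subsequence
\[
\PP\Bigl(\frac{N_n(0,t_n/\sqrt n)}{t_n}\ge c(s)\rho_{sc}(0)-\varepsilon\Bigr)\to1
\qquad\text{for every }\varepsilon>0.
\]
Here $c(s)>1$ depends only on $s$, and $c(0)=\AGM(1,\sqrt2)^2/\sqrt2=1.015\ldots$

In particular, \eqref{local} holds at $x=0$ if and only if $t_n/v(n)\to\infty$.
\end{theorem}

Thus, in this class, the local law holds throughout the bulk on all diverging scales
exactly when $a$ has finite variance. For examples, keep the $b_k$ of H$\beta$E. If
$a$ is symmetric with $\PP(|a|>u)=u^{-2}(\log u)^{-1/2}$ for large $u$, then
$v(n)\asymp\sqrt{\log n}$, and the hypothesis $t_n/\sqrt{\log n}\to\infty$ of
\cite{BS} is necessary and sufficient. If $a$ has Student's law with two degrees of
freedom, the threshold is $\log n$.

The second result describes the fluctuations.

\begin{theorem}\label{th2}
Assume {\rm(A)} and {\rm(B)}.

{\rm(i)} Let $\sigma<\infty$, and put $p=\sqrt2\,\sigma$, $q=\sqrt{\sigma^2+\tau^2}$.
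Suppose that $\limsup|\La_n|/\sqrt n<2$ and
$\log|\La_n|/\log n\to\gamma\in[-\infty,\frac12]$, where $\log0=-\infty$. Then
$W_n(\La_n)\stackrel d\longrightarrow\mathcal N(0,\Sigma^2(\gamma))$, with
\[
\Sigma^2(\gamma)=\begin{cases}
\AGM(p,q)^2,&\gamma\le-\frac12,\\[2pt]
2|\gamma|\AGM(p,q)^2+(1-2|\gamma|)\frac{p^2+q^2}2,&-\frac12\le\gamma\le0,\\[2pt]
2\gamma\,q^2+(1-2\gamma)\frac{p^2+q^2}2,&0\le\gamma\le\frac12.
\end{cases}
\]
In particular,
\[
W_n(0)\stackrel d\longrightarrow\mathcal N\bigl(0,\AGM(p,q)^2\bigr),\qquad
W_n(x\sqrt n)\stackrel d\longrightarrow\mathcal N(0,q^2)\quad(0<|x|<2).
\]

{\rm(ii)} If $\sigma=\infty$, then
$\sup_z\PP(|N_n(0,\infty)-z|\le K\sqrt{\log n})\to0$ for every $K>0$.
\end{theorem}

So the central limit theorem conjectured in \cite{BS} needs only two moments on the
diagonal. But the index has the same limit law as the other counts only when
$\sigma=\tau$. The ratio $\AGM(p,q)^2/q^2$ of the two variances takes every value in
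$(0,\AGM(1,\sqrt2)^2]=(0,1.435\ldots]$ and no other.

Even with matching variances, the law of the index is unstable. A bounded change in
the degrees of freedom can reduce its limiting variance by any factor.

\begin{theorem}\label{th3}
Let $\beta>0$ and $\alpha\ge0$. Take independent entries with
$a_k\sim\mathcal N(0,2/\beta)$, with $b_k\sim\chi_{\beta k}/\sqrt\beta$ for even $k$,
and with $b_k\sim\chi_{\beta k+\alpha}/\sqrt\beta$ for odd $k$. Then
$W_n(x\sqrt n)\stackrel d\longrightarrow\mathcal N(0,4/\beta)$ for $0<|x|<2$, whereas
\[
W_n(0)\stackrel d\longrightarrow\mathcal N\Bigl(0,\frac4{\beta I_0(\alpha/4)^2}\Bigr),
\qquad I_0(z)=\frac1\pi\int_0^\pi e^{z\cos\om}\,d\om.
\]
\end{theorem}

For matrices \eqref{J} with general entries, Popescu \cite{P} treated polynomial
linear statistics. The closest earlier work is that of Augeri, Butez and Zeitouni
\cite{ABZ}. They proved a central limit theorem for $\log|\det(x\sqrt n-J_n)|$ at
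fixed $x\ne0$, for light-tailed entries with asymptotically matching variances. We
know of no earlier counterpart of our theorems outside the classical ensembles.

The mechanism at the origin is the band centre anomaly that Kappus and Wegner
\cite{KW} found in the weakly disordered Anderson model; see \cite{CK,SB} for
rigorous work. The number $c(0)$ is the enhancement of the density of states computed
for that model by Derrida and Gardner \cite{DG}. The band centre is also exceptional
for the critical Schr\"odinger operators of \cite{KVV}. The Bessel factor in Theorem
\ref{th3} is an instance of the Lifson--Jackson formula \cite{LJ} for diffusion in a
periodic potential. In H$\beta$E the anomaly cancels, because the resonant terms are
proportional to $\sigma^2-\tau^2$.

As in \cite{K,VV,BS}, we count eigenvalues with a phase and approximate the phase by
a martingale. Nonresonant terms are removed by summation by parts, as in
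\cite{KLS,VV}. Section 2 sets up the phase and estimates one step. Section 3 controls
the accumulated errors to order $v(n)$ and proves the theorems.

\section{The phase evolution}

Constants $C$ may depend on the laws of the entries, and on a parameter $K$ where one
appears. We write $X=O_1(z)$ if $\E|X|\le Cz$. Fix $s_0\ge1$ with $v(s_0)>0$ and put
\[
V=s_0+v(n),\qquad
\ep(s)=s^{-3/2}+\E\min\Bigl\{\frac{|a|^3}{s^{3/2}},\frac{|a|}{s^{1/2}}\Bigr\}
\quad(s\ge1).
\]
The function $\ep$ is decreasing, and $s^{3/2}\ep(s)$ is nondecreasing. From (A),
\begin{equation}\label{eps}
\ep(s)\le\frac Cs,\qquad v(2s)-v(s)\le C,\qquad
\sum_{k\le n}\ep(k)\le C+C\,\E\min\{a^2,|a|\sqrt n\}\le CV.
\end{equation}
In particular $V=O(\log n)$. The truncation $\tilde a=a\mathbf 1_{\{a^2\le s\}}$
satisfies $\E\tilde a^2=v(s)$ and
\begin{equation}\label{trunc}
\PP(\tilde a\ne a)+\frac{|\E\tilde a|}{s^{1/2}}
+\frac{\E|\tilde a|^3+\E|\xi_k|^3}{s^{3/2}}\le C\ep(s).
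\end{equation}

Changing the signs of all $a_k$ reflects the spectrum and preserves (A). We therefore
consider only $0\le\La\le x_0\sqrt n$, with $x_0<2$ fixed and $n$ large. The
eigenvalues are simple, so the endpoints of intervals will not matter.

The pivots of $\La-J_n$ are
\begin{equation}\label{pivot}
r_1=\La-a_1,\qquad r_{k+1}=\La-a_{k+1}-b_k^2/r_k,
\end{equation}
where $r_{k+1}=+\infty$ if $r_k=0$. We have
\begin{equation}\label{sturm}
N_n[\La,\infty)=\#\{k\le n:r_k\le0\}.
\end{equation}
This is Sylvester's law of inertia if no pivot vanishes. The general case follows by
taking limits from the left, since each $r_k$ increases in $\La$ between its poles.
Let $\E_k$ denote expectation given $J_k$. The pivot $r_k$ is a function of $J_k$, and
$(a_{k+1},\xi_k)$ is independent of $J_k$.

Put $j_k=k-\La^2/4$. For $j_k>0$ define $y_k=\sqrt{j_k}$ and $\theta_k\in(0,\pi/2]$ by
$\La/2+iy_k=\sqrt k\,e^{i\theta_k}$. Define the phase $\varphi_k$, at first modulo
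$\pi$, by
\[
r_k=\frac\La2+y_k\cot\varphi_k=\sqrt k\,\frac{\sin\psi_k}{\sin\varphi_k},
\qquad\psi_k=\varphi_k+\theta_k.
\]
Since $k/r_k=\La/2-y_k\cot\psi_k$, the recursion \eqref{pivot} becomes
$\cot\varphi_{k+1}=(\cos\psi_k-\zeta_k)/\sin\psi_k$, where
\begin{equation}\label{zeta}
\zeta_k=\frac{a_{k+1}\sin\psi_k+\xi_k\sin\varphi_k}{y_{k+1}}
+\Bigl(1-\frac{y_k}{y_{k+1}}\Bigr)\cos\psi_k.
\end{equation}
We lift the phase to the real line by setting
\[
\varphi_{k+1}=\psi_k+\Delta_k,\qquad
\Delta_k=\Arg(1-\zeta_ke^{-i\psi_k})\in(-\pi,\pi).
\]
The points $e^{i\psi_k}$ and $e^{i\psi_k}-\zeta_k$ have the same imaginary part, and
$\Delta_k=0$ if $\sin\psi_k=0$, because $b_k>0$. Hence
$\lfloor\varphi_{k+1}/\pi\rfloor=\lfloor\psi_k/\pi\rfloor
=\lfloor\varphi_k/\pi\rfloor+\mathbf 1_{\{r_k\le0\}}$. By \eqref{sturm}, for
$\La^2/4<m\le n$,
\begin{equation}\label{count}
N_n[\La,\infty)-N_{m-1}[\La,\infty)
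=\lfloor\varphi_{n+1}/\pi\rfloor-\lfloor\varphi_m/\pi\rfloor.
\end{equation}

We now estimate one step. For all values of $\zeta_k$,
\[
|\Delta_k-\zeta_k\sin\psi_k-\tfrac12\zeta_k^2\sin2\psi_k|
+|\Delta_k^2-\zeta_k^2\sin^2\psi_k|+|\Delta_k|^3\le C|\zeta_k|^3.
\]
Let $j_k\ge1$. As $\Delta_k$ is bounded, we may first truncate $a_{k+1}$ and use
\eqref{trunc} with $s=j_k$. With $1-y_k/y_{k+1}=1/(2j_k)+O(j_k^{-2})$ and
$S_k=v(j_k)\sin^2\psi_k+\tau^2\sin^2\varphi_k$, this gives
\begin{equation}\label{step}
\begin{gathered}
\E_k\Delta_k=\frac{\sin2\psi_k}{2j_k}\Bigl(\frac12+S_k\Bigr)+O(\ep(j_k)),\\
\E_k\Delta_k^2=\frac{S_k\sin^2\psi_k}{j_k}+O(\ep(j_k)),\qquad
\E_k|\Delta_k|^3=O(\ep(j_k)).
\end{gathered}
\end{equation}

The main terms contain the harmonics $e^{\pm2i\varphi_k}$ and $e^{\pm4i\varphi_k}$.
When $\theta_k$ is close to $\pi/2$, the latter do not oscillate. Suppose that
\begin{equation}\label{res}
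\La^2\le8V\le k\le n,\qquad\La\sqrt k\le KV,
\end{equation}
and introduce
\[
\om_k=\varphi_k-\frac{k\pi}2,\qquad\lambda_k=\frac{\La\sqrt k}2,\qquad
A_k(\om)=\frac{2v(k)\cos^22\om+(v(k)+\tau^2)\sin^22\om}4.
\]
Then $j_k\ge3k/4$ and $\theta_k=\pi/2-\lambda_k/k+O(V^2/k^2)$. In \eqref{step} we may
replace $\psi_k$ by $\varphi_k+\pi/2$ and $j_k$ by $k$, with an error $O(\ep_k')$,
where $\ep'_k=\ep(k)+V^2/k^2$. Here we use
$v(k)-v(j_k)\le k\PP(a^2>3k/4)\le Ck\ep(k)$. Since
$e^{2i\varphi_k}=(-1)^ke^{2i\om_k}$, the increments $D_k=\om_{k+1}-\om_k$ satisfy
\begin{equation}\label{slow}
\begin{aligned}
\E_kD_k&=\frac1k\Bigl(\frac{A_k'(\om_k)}4-\lambda_k
-(-1)^k\frac{1+v(k)+\tau^2}4\sin2\om_k\Bigr)+O(\ep'_k),\\
\E_kD_k^2&=\frac1k\Bigl(A_k(\om_k)+(-1)^k\frac{v(k)}2\cos2\om_k\Bigr)+O(\ep'_k),\\
\E_k|D_k|^3&=O(\ep'_k).
\end{aligned}
\end{equation}
The terms without the factor $(-1)^k$ correspond to the diffusion operator
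\[
\G_kh=\tfrac12A_kh''+(\tfrac14A_k'-\lambda_k)h'
=\tfrac12\sqrt{A_k}\bigl(\sqrt{A_k}\,h'\bigr)'-\lambda_kh'.
\]

\section{Proofs of main results}

Below, $M$ always denotes a sum of martingale differences bounded by $C$, and
$\langle M\rangle$ is the sum of their conditional variances.

\medskip\noindent
{\bf Proof of Theorem \ref{th1}.} The first lemma reduces the theorem to estimates of
expectations.

\begin{lemma}\label{var}
For every interval $I$ we have $\Var N_n(I)\le C(1+\E N_n(I))$.
\end{lemma}

\begin{proof}
Let $e_k$ be the expected number of eigenvalues in $I$ of the principal block with
indices $k+1,\dots,n$, so that $e_0=\E N_n(I)$ and $e_n=0$. Deleting one $b_k$ is a
perturbation of rank two. It changes the count in $I$ by $O(1)$ and leaves two
independent blocks. Consequently
\[
Z_k:=\E_kN_n(I)=N_k(I)+e_k+O(1),
\]
the sequences $e_k$ and $Z_k$ have bounded increments, and for $k\le l$ we have
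$N_l(I)\ge N_k(I)-C$ and $e_l\le e_k+C$.

Cut $[0,n]$ at the first times at which $e_k\le e_0-i$, for
$i=1,\dots,\lfloor e_0\rfloor$. This gives at most $1+e_0$ segments, on each of which
$e_k$ varies by at most $C$. On such a segment $[m,l]$ put
$Z_k^*=\max_{m\le i\le k}Z_i$ and $U_k=Z_k^*-Z_k$. Then $0\le U_l\le C$, and
\[
\bigl(U_k-(Z_{k+1}-Z_k)\bigr)^2=U_{k+1}^2+(Z^*_{k+1}-Z^*_k)^2.
\]
Taking expectations and summing, we get
\[
\E(Z_l-Z_m)^2\le\E U_l^2+C\,\E(Z_l^*-Z_m)=\E U_l^2+C\,\E U_l\le C.
\]
Now add over the segments.
\end{proof}

We split the steps into three ranges, $[1,k_0)$, $[k_0,k_1)$ and $[k_1,n]$, as follows:
\[
\begin{array}{ll}
k_0=k_1=\lceil\La^2/4+L\rceil,\quad L=(\La V)^{2/3},&\text{if }\La^2\ge8V;\\[3pt]
k_0=\lceil8V\rceil,\quad k_1=\min\{n+1,\lceil64V^2/\La^2\rceil\},&\text{if }\La^2<8V.
\end{array}
\]
For $\La=0$ this means $k_1=n+1$. In the first case $2V\le L\le\La^2/4$ and
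$\sqrt L/\La=V/L$. In the second case \eqref{res} holds on $[k_0,k_1)$ with $K=8$.
Each range is handled by one lemma.

\begin{lemma}\label{first}
$\E N_{k_0-1}[\La,\infty)\le CV$.
\end{lemma}

\begin{proof}
This is trivial if $\La^2<8V$, so let $\La^2\ge8V$. The numbers
$Y_k=\sqrt{\max\{-j_k,L\}}$ are nonincreasing and at most $\La/2$. Fix a smooth
nonincreasing $f$ with $f=1$ on $(-\infty,0]$ and $f=0$ on $[\frac12,\infty]$. Since
$-f'$ is nonnegative and has a bounded second derivative, $(f'')^2\le C|f'|$. Put
$\Phi_k=f((r_k-\La/2)/Y_k)$, and note that $\Phi_{k+1}\le f((r_{k+1}-\La/2)/Y_k)$. We
claim that for $k<k_0$,
\begin{equation}\label{lyap}
\mathbf 1_{\{r_k\le0\}}+\E_k\Phi_{k+1}-\Phi_k
\le C\Bigl(\frac{VL}{Y_k^4}+\frac V{\La^2}+\ep(Y_k^2)\Bigr).
\end{equation}
By \eqref{eps} the right sides sum to at most $CV$, so the lemma follows from
\eqref{lyap} and \eqref{sturm}.

If $r_k\le0$, then $\Phi_k=1$ and $r_{k+1}\ge\La-a_{k+1}$. Thus
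$\E_k\Phi_{k+1}\le\PP(a>\La/4)\le C/\La^2$. If $0<r_k\le\La/2$, then $\Phi_k=1$ and
the left side of \eqref{lyap} is nonpositive.

Let $r_k>\La/2$. Write $Y=Y_k$, $u=\min\{(r_k-\La/2)/Y,\frac12\}$ and $r=\La/2+uY$.
Then $\Phi_k=f(u)$ and $\La/2\le r\le\min\{r_k,3\La/4\}$. By \eqref{pivot},
\[
\frac{r_{k+1}-\La/2}Y\ge u+\frac{-j_k-u^2Y^2}{rY}-\frac XY,\qquad
X=a_{k+1}+\frac{\sqrt k}r\,\xi_k,
\]
and $\sqrt k/r\le\sqrt2$. The middle term on the right is at least $\eta$, where
$\eta=V/L$ if $j_k\le-L$ and $\eta=-3V/L$ if $|j_k|<L$. Taylor's formula and
\eqref{trunc} with $s=Y^2\le n$ give
\[
\E_k\Phi_{k+1}-\Phi_k\le\eta f'(u)+C|f''(u)|\Bigl(\eta^2+\frac V{Y^2}\Bigr)
+C|\eta|^3+C\ep(Y^2).
\]
If $|j_k|<L$, then $Y^2=L$ and the first three terms are $O(V/L)$, as required. If
$j_k\le-L$, then $\eta f'(u)\le-\eta f''(u)^2/C$. Maximizing over $|f''(u)|$, we bound
the first three terms by
\[
C\Bigl(\eta^3+\frac{V^2}{\eta Y^4}\Bigr)=C\Bigl(\frac V{\La^2}+\frac{VL}{Y^4}\Bigr).
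\qedhere
\]
\end{proof}

\begin{lemma}\label{second}
Suppose that \eqref{res} holds for $m\le k<l$. Let $h_m,\dots,h_l$ be deterministic
smooth functions with $\pi$-periodic derivatives, with $h_k(0)=0$ and with $h_k(\pi)$
independent of $k$. Assume that $\|h_k'\|_{C^2}\le K$ and
$\sum_k\|h'_{k+1}-h'_k\|_{C^1}\le K$. Then, for any initial value $\om_m$,
\begin{align*}
h_l(\om_l)-h_m(\om_m)&=\sum_{k=m}^{l-1}\frac{(\G_kh_k)(\om_k)}k+M+O_1(R),\\
\langle M\rangle&=\sum_{k=m}^{l-1}\frac{A_k(\om_k)h_k'(\om_k)^2}k+O_1(R),
\end{align*}
where $R=1+V^{3/2}m^{-1/2}+\sum_{k=m}^{l-1}\ep(k)$.
\end{lemma}

\begin{proof}
The functions $h_{k+1}-h_k$ are periodic, and $\sum\|h_{k+1}-h_k\|_\infty\le C$. So the
left side of the first formula is $\sum(h_k(\om_{k+1})-h_k(\om_k))+O(1)$. Let $M$ be
the martingale part of this sum. By Taylor's formula and \eqref{slow}, the conditional
mean and variance of its $k$th term are the stated summands, up to $O(\ep'_k)$ and a
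term $(-1)^kg_k(\om_k)/k$. In both cases $\|g_k\|_{C^1}\le CV$, and
$\sum\|g_{k+1}-g_k\|_\infty\le CV$ because $v$ is monotone. Since $m\ge V$, we have
$\sum\ep_k'\le CR$. Pairing consecutive terms gives
\[
\Bigl|\sum_{k=m}^{l-1}(-1)^k\frac{g_k(\om_k)}k\Bigr|
\le\frac{CV}m+CV\sum_{k=m}^{l-1}\frac{|D_k|}k.
\]
This is $O_1(R)$, as $\E|D_k|\le C\sqrt{V/k}$.
\end{proof}

Our main choice of $h_k$ will be the harmonic coordinate
\begin{equation}\label{harm}
H_k(\om)=\kappa_k\int_0^\om\frac{du}{\sqrt{A_k(u)}},\qquad
\kappa_k=\tfrac12\AGM\bigl(\sqrt{2v(k)},\sqrt{v(k)+\tau^2}\bigr).
\end{equation}
By \eqref{agm}, $H_k(\pi)=\pi$. The function $H_k$ depends on $k$ only through the
monotone parameter $\tau^2/v(k)\in[0,\tau^2/v(s_0)]$, and it does so smoothly. Hence
the hypotheses of Lemma \ref{second} hold. Moreover,
\begin{equation}\label{harm2}
H_k(\om)=\om+O(1),\qquad\G_kH_k=-\lambda_kH_k',\qquad A_k(H_k')^2=\kappa_k^2.
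\end{equation}

\begin{lemma}\label{third}
If $k_1\le n$, then $\varphi_{n+1}-\varphi_{k_1}=\sum_{k=k_1}^n\theta_k+M+O_1(V)$, with
\[
\langle M\rangle=\sum_{k=k_1}^n
\Bigl(\frac{3(v(j_k)+\tau^2)}{8j_k}-\frac{\tau^2}{4k}\Bigr)+O_1(V).
\]
\end{lemma}

\begin{proof}
Take $M=\sum(\Delta_k-\E_k\Delta_k)$. Here $\La>0$ and $j_{k_1}\ge V$. The errors in
\eqref{step} sum to $O(V)$, and so do the squares $(\E_k\Delta_k)^2\le CV^2/j_k^2$. As
functions of $\varphi_k$, the two main terms in \eqref{step} have the mean values
\[
-\frac{\tau^2\sin2\theta_k}{8j_k}\qquad\text{and}\qquad
\frac{3(v(j_k)+\tau^2)}{8j_k}-\frac{\tau^2}{4k}.
\]
The first has a bounded sum, since $\sin2\theta_k=\La y_k/k$ and
$\int_0^\infty\La(j+\La^2/4)^{-1}j^{-1/2}\,dj=2\pi$.

It remains to bound finitely many sums $\sum c_ke^{i\nu\varphi_k}$. In each of them
$\nu\in\{\pm2,\pm4\}$ and $c_k=w_kP(\theta_k)/j_k$, where $P$ is a fixed trigonometric
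polynomial and either $w_k=1$ or $w_k=v(j_k)$. Put
\[
\delta_k=\frac1{j_k\sin2\theta_k}=\frac1{\La j_k^{1/2}}+\frac\La{4j_k^{3/2}},\qquad
d_k=\frac{c_k}{e^{i\nu\theta_k}-1}=w_k\delta_k\tilde P(\theta_k).
\]
Here $\tilde P$ is again a trigonometric polynomial. The choice of $k_1$ gives
$\delta_{k_1}\le1/V$ in both cases. Therefore $|d_k|\le C(j_{k_1}/j_k)^{1/2}$. Since
$w_k$, $\delta_k$ and $\theta_k$ are monotone, $\sum|d_{k+1}-d_k|\le C$. Now
\[
c_ke^{i\nu\varphi_k}=d_k\bigl(e^{i\nu\varphi_{k+1}}-e^{i\nu\varphi_k}\bigr)
-d_ke^{i\nu\psi_k}\bigl(e^{i\nu\Delta_k}-1\bigr).
\]
The first terms on the right sum to $O(1)$, by summation by parts. By \eqref{step}, the
conditional mean and second absolute moment of $e^{i\nu\Delta_k}-1$ are $O(V/j_k)$.
Separating the martingale part, we bound the $L^1$ norm of the sum of the second terms by
\[
C\sum\frac{V|d_k|}{j_k}+C\Bigl(\sum\frac{V|d_k|^2}{j_k}\Bigr)^{1/2}\le CV.\qedhere
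\]
\end{proof}

We now combine the three ranges. On $[k_0,k_1)$ apply Lemma \ref{second} with
$h_k=H_k$. There $R\le CV$, and both $\sum\lambda_k/k$ and $\sum(\pi/2-\theta_k)$ are
$O(V)$. Also, since $\theta_k$ is monotone,
\[
\sum_{k=k_0}^n\theta_k=\int_{\La^2/4}^n\arccos\frac\La{2\sqrt s}\,ds+O(V)
=\pi n\int_{\La/\sqrt n}^2\rho_{sc}(u)\,du+O(V).
\]
Indeed, the part of the first integral below $k_0$ is $O(L^{3/2}/\La)=O(V)$ if
$\La^2\ge8V$, and $O(k_0)=O(V)$ otherwise. The two integrals are compared by
differentiating in $\La$. From \eqref{count}, \eqref{harm2} and Lemmas
\ref{first}--\ref{third} we obtain
\begin{gather}
\pi N_n[\La,\infty)=\pi n\int_{\La/\sqrt n}^2\rho_{sc}(u)\,du+M+O_1(V),\label{main}\\
\langle M\rangle=\sum_{k=k_0}^{k_1-1}\frac{\kappa_k^2}k
+\sum_{k=k_1}^n\Bigl(\frac{3(v(j_k)+\tau^2)}{8j_k}-\frac{\tau^2}{4k}\Bigr)+O_1(V).
\label{qv}
\end{gather}

Apply \eqref{main} at both endpoints of the interval in \eqref{local}. The expected
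count is $t_n(\rho_{sc}(x)+o(1))+O(V)$. Part (i) now follows from Lemma \ref{var} and
Chebyshev's inequality.

We turn to (ii), and work along the given subsequence. Note that $v(n)\to\infty$,
because $t_n\to\infty$. For $\mu\ge0$ consider on $\mathbb R/\pi\mathbb Z$ the operator
\[
\G^\mu h=\tfrac12\sqrt A\bigl(\sqrt A\,h'\bigr)'-\mu h',\qquad
A(\om)=\tfrac14(1+\cos^22\om).
\]
Its invariant probability density $p_\mu$ satisfies
\begin{equation}\label{flux}
\mu p_\mu+\tfrac12\sqrt A\bigl(\sqrt A\,p_\mu\bigr)'=F
\end{equation}
for a constant $F$. Multiplying by $p_\mu$ and integrating gives
$F=\mu\int_0^\pi p_\mu^2$. Integrating \eqref{flux} itself then gives the mean drift:
\[
\int_0^\pi\bigl(\tfrac14A'-\mu\bigr)p_\mu=-\pi F=-\mu Q(\mu),\qquad
Q(\mu):=\pi\int_0^\pi p_\mu^2.
\]
Since $A'$ is not constant, no constant density solves \eqref{flux}. So $Q(\mu)>1$ by
the Cauchy--Schwarz inequality. Further, $p_0$ is proportional to $A^{-1/2}$, and
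\eqref{agm} yields $Q(0)=\AGM(1,\sqrt2)^2/\sqrt2$. By the Fredholm alternative there is
a unique $h^\mu$ such that $h^\mu(\om)-\om$ is $\pi$-periodic, $h^\mu(0)=0$ and
$\G^\mu h^\mu=-\mu Q(\mu)$. As $A$ is smooth and positive, $p_\mu$ and $h^\mu$ are smooth
in $(\mu,\om)$.

Fix $\delta\in(0,1)$, and let $m=\lceil\delta n\rceil$ and $\La=t_n/\sqrt n$. Then
\eqref{res} holds for $m\le k\le n$, with $K=s+1$ and $n$ large. The numbers
$\mu_k=\lambda_k/v(n)$ are bounded and increase with $k$, so Lemma \ref{second} applies
to $h_k=h^{\mu_k}$. By \eqref{eps}, both $R$ and the coefficients of
$\G_k-v(n)\G^{\mu_k}$ are $O_\delta(1)$. Hence
\[
\E(\om_{n+1}-\om_m)=-\sum_{k=m}^n\frac{\lambda_kQ(\mu_k)}k+O_\delta(1)
=-t_n\int_{\sqrt\delta}^1Q(su/2)\,du+o(t_n).
\]
For $\La=0$ the same argument gives $\E(\om_{n+1}-\om_m)=O_\delta(1)$. Subtract the two
corresponding instances of \eqref{count}, discard the nonnegative term
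$N_{m-1}[0,t_n/\sqrt n)$, and let $n\to\infty$ and then $\delta\to0$. We find
\[
\liminf\frac{\E N_n(0,t_n/\sqrt n)}{t_n}\ge\frac{c(s)}\pi,\qquad
c(s):=\int_0^1Q(su/2)\,du>1.
\]
By Lemma \ref{var}, this count divided by its mean tends to $1$ in probability. Since
$\rho_{sc}(0)=1/\pi$, part (ii) follows.\qed

\medskip\noindent
{\bf Proof of Theorem \ref{th2}.} (i) Now $V$ is bounded, $v(s)\to\sigma^2$ and
$4\kappa_k^2\to\AGM(p,q)^2$. Take $\La=|\La_n|$, and note that $\log j_n=\log n+O(1)$.
If $\gamma>0$, then for large $n$ the first sum in \eqref{qv} is empty,
$k_1=n^{2\gamma+o(1)}$ and $j_{k_1}=n^{2\gamma/3+o(1)}$. Therefore
\[
\frac{4\langle M\rangle}{\log n}\stackrel P\longrightarrow
\frac32q^2\Bigl(1-\frac{2\gamma}3\Bigr)-\tau^2(1-2\gamma).
\]
If $\gamma\le0$, put $g=\min\{2|\gamma|,1\}$. Then $k_0=n^{o(1)}$, and both $k_1$ and
$j_{k_1}$ are $n^{g+o(1)}$. Therefore
\[
\frac{4\langle M\rangle}{\log n}\stackrel P\longrightarrow
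g\AGM(p,q)^2+(1-g)\Bigl(\frac32q^2-\tau^2\Bigr).
\]
Since $\frac32q^2-\tau^2=\frac12(p^2+q^2)$, both limits equal $\Sigma^2(\gamma)$. The
differences of $M$ are bounded, so the Lindeberg condition holds for $M/\sqrt{\log n}$.
The claim follows from \eqref{main} and the martingale central limit theorem
\cite[Corollary 3.1]{HH}.

(ii) We choose $m\in[\sqrt n,n]$ so that
\begin{equation}\label{choice}
\sum_{k=m}^n\ep(k)=O(\sqrt{\log n}),\qquad\frac{v(m)\log(n/m)}{\log n}\to\infty.
\end{equation}
By passing to subsequences it is enough to treat two cases. If $V=O(\sqrt{\log n})$,
take $m=\lceil\sqrt n\rceil$. If $V/\sqrt{\log n}\to\infty$, take
$m=\lceil ne^{-\sqrt{\log n}}\rceil$, for which $v(m)\ge v(n)-C\sqrt{\log n}$. In both
cases \eqref{choice} follows from \eqref{eps}.

Let $N'$ be the number of nonnegative eigenvalues of the block with indices
$m+1,\dots,n$. It is computed by \eqref{pivot} with $\La=0$ and $r_m=+\infty$. Lemma
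\ref{second} with $h_k=H_k$ gives
\[
\pi N'=\frac{(n-m)\pi}2+M+O_1(\sqrt{\log n}),\qquad
\langle M\rangle=B^2+O_1(\sqrt{\log n}),
\]
where $B^2=\sum_{k=m}^n\kappa_k^2/k\ge\frac14v(m)\log(n/m)$. Thus $N'$ is asymptotically
normal on the scale $B$, and $B/\sqrt{\log n}\to\infty$. Finally,
$N_n(0,\infty)=N_m(0,\infty)+N'+O(1)$, and $N'$ is independent of $N_m(0,\infty)$.
Conditioning on the latter proves (ii).\qed

\medskip\noindent
{\bf Proof of Theorem \ref{th3}.} Conditions (A) and (B) hold with
$\sigma^2=\tau^2=2/\beta$, except that now
\[
\E\xi_k=\frac{\alpha(1-(-1)^k)}{2\beta\sqrt k},\qquad\E\xi_k^2=\tau^2+O(1/k).
\]
By \eqref{zeta}, the only change in \eqref{step} is an additional term
\begin{equation}\label{extra}
y_k^{-1}\,\E\xi_k\,\sin\varphi_k\sin\psi_k
\end{equation}
in $\E_k\Delta_k$. Likewise the right side of \eqref{lyap} gains a term
$O(1/(\La Y_k))$. If $\La=|x|\sqrt n$ with $x\ne0$, both terms have bounded sums over
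their ranges. Then \eqref{main} and \eqref{qv} remain valid, and the first claim
follows as before.

Let $\La=0$. Then \eqref{extra} equals $\frac\alpha{4\beta k}((-1)^k-1)\sin2\om_k$, and
$A_k=1/\beta$ up to an exponentially small error. So the proof of Lemma \ref{second}
applies on $[k_0,n]$, with $R=O(1)$ and with $\G_k$ replaced by
\[
\G h=\frac1{2\beta}h''-\frac\alpha{4\beta}\sin2\om\;h'.
\]
Put $I=I_0(\alpha/4)$. The invariant density of $\G$ on $\mathbb R/\pi\mathbb Z$ is
$e^{(\alpha/4)\cos2\om}/(\pi I)$. Define $h$ by $h(0)=0$ and
$h'=e^{-(\alpha/4)\cos2\om}/I$. Then $\G h=0$ and $h(\pi)=\pi$, so
\[
\pi N_n(0,\infty)=\frac{n\pi}2+M+O_1(1),\qquad
\langle M\rangle=\frac1\beta\sum_{k=k_0}^n\frac{h'(\om_k)^2}k+O_1(1).
\]
The mean of $(h')^2$ under the invariant density is $I^{-2}$. Hence
$(h')^2-I^{-2}=\G f$ for a smooth periodic $f$ with $f(0)=0$. Applying the lemma to $f$
shows that $\sum(\G f)(\om_k)/k=O_1(\sqrt{\log n})$. Thus
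$\langle M\rangle/\log n\to1/(\beta I^2)$ in probability, and the martingale central
limit theorem completes the proof.\qed

\medskip\noindent
{\bf Concluding remarks.} Theorem \ref{th1}(ii) gives only a lower bound for the excess
of eigenvalues, which is all that the threshold requires. We expect that
$c(s)\rho_{sc}(0)$ is the actual limit. We also expect that at $x\ne0$ the local law
holds for arbitrarily slow $t_n\to\infty$ even when $\sigma=\infty$. Neither statement
is proved here. Both would need a bound $o(t_n)$ for the number of eigenvalues of $J_m$
in the interval \eqref{local} when $m=x^2n/4+o(n)$, whereas our estimates lose $O(v(n))$.

Condition (A) makes the truncation error bounded on each dyadic range of steps. For
tails of index less than $2$ the phase should be approximated by a jump process, and
our theorems do not cover that case.

\begin{thebibliography}{99}

\bibitem{ABZ} F. Augeri, R. Butez and O. Zeitouni, A CLT for the characteristic
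polynomial of random Jacobi matrices, and the G$\beta$E, \emph{Probab. Theory Related
Fields} \textbf{186} (2023).

\bibitem{BS} Z. Bao and Z. Su, Local semicircle law and Gaussian fluctuation for Hermite
$\beta$ ensemble, arXiv:1104.3431.

\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit
theorem for $\beta$-ensembles, \emph{Comm. Math. Phys.} \textbf{390} (2022);
arXiv:2103.06841.

\bibitem{CK} M. Campanino and A. Klein, Anomalies in the one-dimensional Anderson model
at weak disorder, \emph{Comm. Math. Phys.} \textbf{130} (1990).

\bibitem{DG} B. Derrida and E. Gardner, Lyapounov exponent of the one dimensional
Anderson model: weak disorder expansions, \emph{J. Physique} \textbf{45} (1984).

\bibitem{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles,
\emph{J. Math. Phys.} \textbf{43} (2002).

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its
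Application}, Academic Press, 1980.

\bibitem{KW} M. Kappus and F. Wegner, Anomaly in the band centre of the one-dimensional
Anderson model, \emph{Z. Phys. B} \textbf{45} (1981).

\bibitem{K} R. Killip, Gaussian fluctuations for $\beta$ ensembles, \emph{Int. Math.
Res. Not.} (2008); arXiv:math/0703140.

\bibitem{KLS} A. Kiselev, Y. Last and B. Simon, Modified Pr\"ufer and EFGP transforms
and the spectral analysis of one-dimensional Schr\"odinger operators, \emph{Comm. Math.
Phys.} \textbf{194} (1998).

\bibitem{KVV} E. Kritchevski, B. Valk\'o and B. Vir\'ag, The scaling limit of the
critical one-dimensional random Schr\"odinger operator, \emph{Comm. Math. Phys.}
\textbf{314} (2012).

\bibitem{LJ} S. Lifson and J. L. Jackson, On the self-diffusion of ions in a
polyelectrolyte solution, \emph{J. Chem. Phys.} \textbf{36} (1962).

\bibitem{NV} J. Najnudel and B. Vir\'ag, Uniform point variance bounds in classical beta
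ensembles, arXiv:1904.00858.

\bibitem{P} I. Popescu, General tridiagonal random matrix models, limiting distributions
and fluctuations, \emph{Probab. Theory Related Fields} \textbf{144} (2009).

\bibitem{SB} H. Schulz-Baldes, Lyapunov exponents at anomalies of
$\mathrm{SL}(2,\mathbb R)$-actions, \emph{Oper. Theory Adv. Appl.} \textbf{174} (2007).

\bibitem{VV} B. Valk\'o and B. Vir\'ag, Continuum limits of random matrices and the
Brownian carousel, \emph{Invent. Math.} \textbf{177} (2009).

\end{thebibliography}

\end{document}
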